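# The Compensated Random Weighting Algorithm for Kernel Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimality condition of a kernel support vector machine (SVM) concerns subgradients of the expected loss, whereas an algorithm sees only a sample. Because the hinge loss is non-smooth, the exact solution of the sampled problem can violate this condition by a constant at every sample size. The available remedies have guarantees that depend on the dimension. We give an algorithm that, with probability $1-\delta$, returns a classifier with a true subgradient of norm at most $\varepsilon$ from $O\big(\varepsilon^{-2}(\log(1/\delta)+\sqrt{\log(1/\varepsilon)})\big)$ samples. The bound holds for every bounded kernel, distribution, regularization parameter and convex Lipschitz loss. It is optimal up to a constant when $\log(1/\delta)\ge\sqrt{\log(1/\varepsilon)}$, and up to a factor $\sqrt{\log(1/\varepsilon)}$ otherwise. The algorithm solves one quadratic program with Rayleigh weights and a Gaussian linear term. We prove that, up to a small total variation error, its solution has the same distribution as the exact solution of a projected and randomly tilted *population* problem.

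## 1. Introduction

Let $(Z,W)$ be a random feature and its label, and let $\phi$ be a kernel mapping into a Hilbert space $H$. For $\lambda>0$, consider

$$\min_{\beta\in H}\ f(\beta):=\frac{\lambda}{2}\|\beta\|^2+\mathbb E\,\ell(\langle\beta,\phi(Z)\rangle,W). \tag{1.1}$$

The kernel SVM is the case $W\in\{-1,1\}$ and $\ell(x,w)=\max\{0,1-wx\}$. Since the distribution is unknown, one usually solves the sample average approximation (SAA)

$$\min_{\beta\in H}\ \frac{\lambda}{2}\|\beta\|^2+\frac1n\sum_{i=1}^n\ell(\langle\beta,\phi(z_i)\rangle,w_i). \tag{1.2}$$

The extent to which $\beta$ violates the optimality condition of the true problem is its *residual*

$$\rho(\beta):=\min\{\|g\|:\ g\in\partial f(\beta)\}. \tag{1.3}$$

The inequality $\rho(\beta)\le\varepsilon$ says that $\beta$ exactly minimizes $f-\langle g,\cdot\rangle$ for some $\|g\|\le\varepsilon$. It implies $f(\beta)-\min f\le\varepsilon^2/(2\lambda)$. No converse holds for non-smooth losses.

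Zhang and Sen [20] argue that a kernel SVM algorithm should terminate with a guarantee of this type. Their stochastic conjugate subgradient method stops when a sampled direction is short. Their final theorem then asserts that the true objective, written in the expansion coefficients, has a short subgradient. Its proof applies Hoeffding's inequality at an iterate computed from the same sample. This dependence cannot be ignored in general: the exact solution of (1.2) can have $\rho\ge1/3$ for arbitrarily large $n$ (Proposition 4.1).

We therefore ask whether any method can make (1.3) small for all kernels and distributions, and at what sample size. We show that it costs almost no more than estimating the bias of a coin. We first review the existing approaches.

### 1.1. Stochastic first-order methods

Pegasos [16] and related methods bound the objective gap independently of the dimension. For smooth convex problems, a small true gradient can be found from roughly $\varepsilon^{-2}$ samples, with additional logarithmic factors that involve the smoothness constant [8]. For non-smooth problems, the standard guarantee places the output *near* a point with a small subgradient [7]. It does not control the residual of the output itself.

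### 1.2. Uniform laws for subdifferentials

Sampled subdifferentials converge uniformly on compact subsets of $\mathbb R^d$ when the convex objective is differentiable [17]. Tian and Royset [18] show that this fails for general convex losses. For composite losses such as the hinge, Ruan [15] obtains the uniform rate $\sqrt{d/n}$ up to logarithms. Dimension-free uniform convergence of gradients is impossible even for a single ReLU [9].

Projecting onto $d$ principal components, as in [4], costs $d^{-1/2}$ in the residual (see the proof of Theorem 3.6). Combining this with the uniform law gives only the rate $n^{-1/4}$, or about $\varepsilon^{-4}$ samples.

### 1.3. Randomly perturbed sample problems

The closest work is by Areces, Duchi and Sommers, who study (1.3) for general convex losses on $\mathbb R^d$. They prove consistency in [1] and obtain guarantees from random linear tilts in [2]. They also give a lower bound of order $\sqrt{\log d/n}$ in [2], so no dimension-free result holds at that level of generality.

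Random tilts appear earlier in private learning [6]. Random weights and random-sign sums are classical resampling devices [12, 14]. For quantile regression, a coverage bias of order $d/n$ is identified in [3], and corrections are studied in [11]. We borrow projection, tilting and random weighting from this literature. The new ingredient is a coupling of the weights and the tilt that cancels the overfitting bias.

We make two assumptions throughout.

- $H$ is separable, $\phi$ is measurable, and $\|\phi(z)\|\le1$.
- The loss $\ell$ is measurable, it is convex and 1-Lipschitz in its first argument, and $\mathbb E|\ell(0,W)|<\infty$.

No density, margin condition or eigenvalue decay is assumed.

### 1.4. Contributions

(1) From at most $4n$ samples, our algorithm attains

$$\rho(\hat\beta)=O\!\left(\frac{(\log n)^{1/4}+\sqrt{\log(1/\delta)}}{\sqrt n}\right)$$

with probability $1-\delta$ (Theorem 3.6). The constant is absolute and, in particular, independent of $\lambda$. The second term is necessary for every algorithm (Proposition 4.2).

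(2) The analysis rests on a distributional identity (Theorem 3.4). A suitably randomized sample problem simulates the exact minimizer of a population problem under a random tilt with an explicit law. The comparison is in total variation, so it applies to discontinuous quantities such as the residual.

(3) In $\mathbb R^d$ the method allows any closed strongly convex regularizer, including convex constraints. The residual is then of order $n^{-1/2}+\sqrt d/n$ up to logarithms (Theorem 3.5), compared with $\sqrt{d/n}$ from uniform laws.

(4) The same sample size suffices for the unregularized risk. For kernel quantile regression, this gives coverage conditional on the training data under all nonnegative reweightings in $H$ at once (Corollary 4.3).

Section 2 states the algorithm and §3 analyzes it. Section 4 gives lower bounds and consequences, and §5 concludes. Appendix A lists the standard probability inequalities that we use.

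## 2. Compensated Random Weighting (CRW) Algorithm

We write $v\otimes v$ for the operator $x\mapsto\langle v,x\rangle v$. A *Rayleigh* variable $R$ satisfies $\mathbb P(R>y)=e^{-y^2/2}$ for $y\ge0$. The algorithm has four components.

- **Centering the loss.** Fix $w$, and let $a-s$ and $a+s$ be the limiting slopes of $\ell(\cdot,w)$ at $-\infty$ and $+\infty$. Then $s\ge0$ and $|a|+s\le1$. If $s>0$, let $\kappa$ have distribution function $(\ell'(\cdot,w)-a+s)/(2s)$, where $\ell'$ is the right derivative. If $s=0$, let $\kappa=0$. Comparing right derivatives gives

  $$\ell(x,w)=\ell(0,w)+ax+s\,\mathbb E\big[|x-\kappa|-|\kappa|\big].$$

  Each observation thus yields a triple $(U,V,\Theta)=(a\phi(Z),s\phi(Z),s\kappa)$ with $\|U\|,\|V\|\le1$, and

  $$f(\beta)=f(0)+\frac\lambda2\|\beta\|^2+\langle\mathbb EU,\beta\rangle+\Phi(\beta),\qquad \Phi(\beta):=\mathbb E\big[|\langle V,\beta\rangle-\Theta|-|\Theta|\big]. \tag{2.1}$$

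  For the hinge loss, $U=-W\phi(Z)/2$, $V=\phi(Z)/2$ and $\Theta=W/2$.

- **Choice of subspace.** A first sample estimates $\mathbb EU$ and selects a subspace $H_0$. Its dimension may be nearly as large as $n$.

- **Random weights.** We replace $\Phi$ by a sum of a Poisson number of sampled terms with independent Rayleigh weights.

- **Compensated tilt.** We fix a covariance budget $T$ and subtract a rank-one term for each sampled point. A Gaussian linear term is drawn with the remaining covariance.

**Algorithm 2.1 (CRW).** Given an integer $n$ and $\delta\in(0,1)$, set $L=\log(24n/\delta)$ and $c=\sqrt{2/\pi}/n$. We require $n\ge16L$.

1. Draw $n$ triples. Let $\bar u$ be the average of their $U$'s. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of the average of their $V\otimes V$, padded with zeros.
2. Let $k\ge0$ be the smallest minimizer of $\sigma_{k+1}+kL/n^2$, and let $\Delta$ be the minimum value. Let $H_0$ be spanned by $\bar u$ and the first $k$ eigenvectors. Put $\psi(\beta)=\frac\lambda2\|\beta\|^2+\langle\bar u,\beta\rangle$. In the remaining steps, replace each $V$ by its projection onto $H_0$.
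3. Draw $n$ new triples, and let $\hat\Sigma$ be the average of their $V\otimes V$. Set $r=16L/n$ and $T=\frac{12}{n}(\hat\Sigma+rI)$ on $H_0$.
4. Draw $N\sim\mathrm{Poisson}(n)$, and abort if $N>2n$. Draw $N$ new pairs $(V_i,\Theta_i)$ and set $\Gamma=c^2\sum_{i\le N}V_i\otimes V_i$. Abort unless $\Gamma\preceq T/2$.
5. Independently draw Rayleigh variables $R_1,\dots,R_N$ and $B\sim\mathcal N(0,T-\Gamma)$.
6. Return

$$\hat\beta=\arg\min_{\beta\in H_0}\Big\{\psi(\beta)+c\sum_{i=1}^NR_i\,|\langle V_i,\beta\rangle-\Theta_i|-\langle B,\beta\rangle\Big\}. \tag{2.2}$$

**Remark 1.** (i) An aborted run returns $0$ and is counted as a failure in the analysis.

(ii) All steps can be carried out with $O(n^2)$ kernel evaluations. The output has the form $\sum_{i\le n}\alpha_i\phi(z_i)$ over the first sample.

(iii) The dual of (2.2) is a box-constrained convex quadratic program, as for the ordinary SVM. It minimizes $\frac1{2\lambda}\|B-\bar u-\sum_i y_iV_i\|^2+\sum_iy_i\Theta_i$ over $|y_i|\le cR_i$, and then $\hat\beta=(B-\bar u-\sum_iy_iV_i)/\lambda$.

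(iv) We analyze the exact minimizer in real arithmetic. Some exactness is inherent in (1.3), since for $f(\beta)=\beta^2/2+|\beta-\theta|$ with $|\theta|<1/2$ only the point $\theta$ has residual below $1/2$.

## 3. Convergence Properties

Section 3.1 shows that one Rayleigh-weighted data point has the same expected effect as an infinitesimal amount of the population loss. Section 3.2 integrates this identity to determine the distribution of $\hat\beta$. The rates follow in §3.3 and §3.4.

*Notational Guide.* In §§3.1–3.3, $H_0$ is any Euclidean space of dimension $d\ge1$. The pair $(V,\Theta)$ takes values in $H_0\times\mathbb R$ with $\|V\|\le1$, and $\Phi$ is as in (2.1). The functions $\psi$ and $\Psi$ are proper, closed and $\lambda$-strongly convex, and may take the value $+\infty$. We write

$$X_\Psi(b)=\arg\min_\beta\{\Psi(\beta)-\langle b,\beta\rangle\}.$$

Thus $x=X_\Psi(b)$ if and only if $b\in\partial\Psi(x)$. Strong convexity gives

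$$\langle X_\Psi(b)-X_\Psi(b'),b-b'\rangle\ge\lambda\|X_\Psi(b)-X_\Psi(b')\|^2, \tag{3.1}$$

so $X_\Psi$ is $1/\lambda$-Lipschitz. We fix a Lipschitz test function $h:H_0\to[0,1]$ and put $G_\Psi=h\circ X_\Psi$. By Rademacher's theorem, $G_\Psi$ is differentiable almost everywhere. The symbols $\xi,\xi_1,\xi_2,\dots$ denote independent uniform signs, and $\operatorname{sgn}0=0$.

### 3.1. The Effect of One Data Point

We begin by comparing an absolute value term with a linear term of random sign.

**Lemma 3.1.** *Let $b,v\in H_0$, $\theta\in\mathbb R$ and $a>0$, and put $\Psi^+=\Psi+a|\langle v,\cdot\rangle-\theta|$. Then*

$$G_{\Psi^+}(b)-\frac{G_\Psi(b+av)+G_\Psi(b-av)}2=-\frac12\int_{-a}^a\Big[\frac{d}{ds}G_\Psi(b+sv)\Big]\operatorname{sgn}\big(\langle v,X_\Psi(b+sv)\rangle-\theta\big)\,ds.$$

*Proof.* Put $x(s)=X_\Psi(b+sv)$ and $m(s)=\langle v,x(s)\rangle-\theta$. By (3.1), $m$ is continuous and nondecreasing, and $x$ is constant on any interval where $m$ is constant.

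Let $s^*=-a$ if $m(-a)>0$, and let $s^*=a$ if $m(a)<0$. Otherwise let $s^*$ be a zero of $m$ in $[-a,a]$. In each case, $-s^*v$ is a subgradient of $a|\langle v,\cdot\rangle-\theta|$ at $x(s^*)$. Since $b+s^*v\in\partial\Psi(x(s^*))$, we get $b\in\partial\Psi^+(x(s^*))$. Hence $G_{\Psi^+}(b)=\gamma(s^*)$, where $\gamma=h\circ x$.

The function $\gamma$ is Lipschitz, and $\gamma'=0$ almost everywhere on $\{m=0\}$. Therefore $\gamma'(s)\operatorname{sgn}m(s)=\gamma'(s)\operatorname{sgn}(s-s^*)$ almost everywhere on $[-a,a]$. The integral equals $\gamma(a)+\gamma(-a)-2\gamma(s^*)$, as required. ∎

For a positive definite $S$, define

$$D(\Psi,S;v,\theta):=\mathbb E\Big[\langle\nabla G_\Psi(B),v\rangle\operatorname{sgn}\big(\langle v,X_\Psi(B)\rangle-\theta\big)\Big],\qquad B\sim\mathcal N(0,S).$$

The next lemma explains both the Rayleigh weights and the covariance subtraction.

**Lemma 3.2.** *Suppose $S\succ c^2v\otimes v$. Let $B'\sim\mathcal N(0,S-c^2v\otimes v)$, a Rayleigh variable $R$, and $\xi$ be independent. Then*

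$$n\,\mathbb E\Big[G_{\Psi+cR|\langle v,\cdot\rangle-\theta|}(B')-G_{\Psi+c\xi R\langle v,\cdot\rangle}(B')\Big]=-D(\Psi,S;v,\theta).$$

*In particular, $|D(\Psi,S;v,\theta)|\le n$.*

*Proof.* Let $K(b)=\langle\nabla G_\Psi(b),v\rangle\operatorname{sgn}(\langle v,X_\Psi(b)\rangle-\theta)$, which is bounded and defined almost everywhere. The second term in the expectation is $G_\Psi(B'-c\xi Rv)$. Apply Lemma 3.1 with $a=cR$ and substitute $s=cy$. Since $B'$ has a density, Fubini's theorem shows that the expectation equals

$$-\frac c2\int_{\mathbb R}\mathbb P(R>|y|)\,\mathbb EK(B'+cyv)\,dy=-\frac c2\int_{\mathbb R}e^{-y^2/2}\,\mathbb EK(B'+cyv)\,dy.$$

This is $-\frac c2\sqrt{2\pi}\,\mathbb EK(B'+cYv)$ for an independent standard normal $Y$. Now $B'+cYv\sim\mathcal N(0,S)$ and $\frac c2\sqrt{2\pi}=1/n$, which proves the identity. The bound follows from $0\le h\le1$. ∎

**Lemma 3.3.** *Suppose $\mathbb P(\langle V,\beta\rangle=\Theta)=0$ for every $\beta$. Let $B\sim\mathcal N(0,S)$ with $S\succ0$. Then $\tau\mapsto\mathbb E\,G_{\Psi+\tau\Phi}(B)$ is $\mathrm{Lip}(h)/\lambda$-Lipschitz on $[0,\infty)$, and for every $\tau>0$,*

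$$\frac d{d\tau}\,\mathbb E\,G_{\Psi+\tau\Phi}(B)=-\mathbb E\,D(\Psi+\tau\Phi,S;V,\Theta).$$

*Proof.* By dominated convergence, $\Phi$ is continuously differentiable, with $\nabla\Phi(\beta)=\mathbb E[V\operatorname{sgn}(\langle V,\beta\rangle-\Theta)]$ and $\|\nabla\Phi\|\le1$. Write $X_\tau=X_{\Psi+\tau\Phi}$. The optimality conditions give

$$X_{\tau'}(b)=X_\tau\big(b-(\tau'-\tau)\nabla\Phi(X_{\tau'}(b))\big).$$

Hence $\|X_{\tau'}(b)-X_\tau(b)\|\le|\tau'-\tau|/\lambda$. If $G_{\Psi+\tau\Phi}$ is differentiable at $b$, the same identity and the continuity of $\nabla\Phi$ give

$$\frac d{d\tau}h(X_\tau(b))=-\big\langle\nabla G_{\Psi+\tau\Phi}(b),\nabla\Phi(X_\tau(b))\big\rangle.$$

For each fixed $\tau$ this holds for almost every $b$. Dominated convergence and Fubini's theorem complete the proof. ∎

### 3.2. The Distribution of the Output

Fix $T\succ2c^2I$. Call a list $v_1,\dots,v_m$ *admissible* if $m\le2n$ and $c^2\sum_iv_i\otimes v_i\preceq T/2$. Let $(V_i,\Theta_i)_{i\ge1}$ be independent copies of $(V,\Theta)$, and let $N\sim\mathrm{Poisson}(n)$ be independent of them. Define

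$$\mathcal A=\{V_1,\dots,V_N\text{ is admissible}\},\qquad \mathcal A^+=\{V_1,\dots,V_{N+1}\text{ is admissible}\},\qquad p=1-\mathbb P(\mathcal A^+).$$

Note that $\mathcal A^+\subseteq\mathcal A$. On $\mathcal A$, let $\Gamma$, $R_i$, $B$ and $\hat\beta$ be as in Steps 4–6, and put

$$\zeta=B-c\sum_{i\le N}\xi_iR_iV_i,\qquad \beta^\circ=\arg\min_\beta\{\psi(\beta)+\Phi(\beta)-\langle\zeta,\beta\rangle\}. \tag{3.2}$$

The point $\beta^\circ$ solves a population problem. The law of its tilt $\zeta$ depends on neither $\psi$ nor the thresholds $\Theta_i$.

**Theorem 3.4.** *For every Borel set $\mathcal D\subseteq H_0$,*

$$\big|\mathbb P(\mathcal A,\ \hat\beta\in\mathcal D)-\mathbb P(\mathcal A,\ \beta^\circ\in\mathcal D)\big|\le np.$$

*Proof.* First assume the hypothesis of Lemma 3.3. For $q\in[0,1]$, independently declare each index $i\le N$ *true* with probability $q$ and *dummy* otherwise. For $\tau\ge0$, put

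$$\Psi_{q,\tau}=\psi+\tau\Phi+c\sum_{i\text{ true}}R_i|\langle V_i,\cdot\rangle-\Theta_i|+c\sum_{i\text{ dummy}}\xi_iR_i\langle V_i,\cdot\rangle,$$

$$J(q,\tau)=\mathbb E\big[\mathbf 1_{\mathcal A}\,G_{\Psi_{q,\tau}}(B)\big].$$

Then $J(1,0)=\mathbb E[\mathbf 1_{\mathcal A}h(\hat\beta)]$ and $J(0,1)=\mathbb E[\mathbf 1_{\mathcal A}h(\beta^\circ)]$.

Since $N\le2n$ on $\mathcal A$, the function $J$ is a polynomial in $q$. By Lemma 3.3 and dominated convergence, its coefficients are Lipschitz in $\tau$ and differentiable for $\tau>0$. Thus $q\mapsto J(q,1-q)$ is continuous on $[0,1]$ and differentiable on $(0,1)$.

On $\mathcal A$ we have $T-\Gamma\succeq T/2\succ c^2I$. Hence

$$D^*:=D(\Psi_{q,\tau},T-\Gamma;V_{N+1},\Theta_{N+1})$$

is well defined there, and $|D^*|\le n$ by Lemma 3.2. The pair $(V_{N+1},\Theta_{N+1})$ is a fresh copy of $(V,\Theta)$. Conditioning on $N$ and the first $N$ points, together with their weights, signs and types, Lemma 3.3 gives

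$$\partial_\tau J=-\mathbb E[\mathbf 1_{\mathcal A}D^*]. \tag{3.3}$$

Next we differentiate in $q$. Given $N=m$, symmetry shows that the derivative is $m$ times the expected change caused by switching point $m$ from dummy to true. Moreover,

$$m\,\mathbb P(N=m)=n\,\mathbb P(N=m-1).$$

This is the usual differentiation formula for Poisson samples [13]. It shows that $\partial_qJ$ is $n$ times the expected change, on $\mathcal A^+$, caused by switching an *additional* point $N+1$ from dummy to true. With that point present, the tilt has covariance $T-\Gamma-c^2V_{N+1}\otimes V_{N+1}$. Lemma 3.2 with $S=T-\Gamma$ therefore gives

$$\partial_qJ=-\mathbb E[\mathbf 1_{\mathcal A^+}D^*]. \tag{3.4}$$

Subtracting (3.3) from (3.4), we obtain

$$\Big|\frac d{dq}J(q,1-q)\Big|=\big|\mathbb E[\mathbf 1_{\mathcal A\setminus\mathcal A^+}D^*]\big|\le np.$$

Consequently,

$$\big|\mathbb E[\mathbf 1_{\mathcal A}h(\hat\beta)]-\mathbb E[\mathbf 1_{\mathcal A}h(\beta^\circ)]\big|\le np. \tag{3.5}$$

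For a general distribution, add to each $\Theta_i$ an independent uniform variable on $[0,\eta]$. The hypothesis of Lemma 3.3 then holds, while $\mathcal A$, $p$ and $\zeta$ are unchanged. The objectives in (2.2) and (3.2) change uniformly by at most $\eta c\sum_{i\le N}R_i$ and $2\eta$, respectively. By strong convexity, their minimizers converge as $\eta\downarrow0$. Thus (3.5) holds in general.

The right side of (3.5) does not depend on $\mathrm{Lip}(h)$. The indicator of an open set is an increasing limit of Lipschitz functions with values in $[0,1]$, so the theorem holds for open sets. Outer regularity extends it to Borel sets. ∎

### 3.3. Convergence Rate

Since $\zeta\in\partial(\psi+\Phi)(\beta^\circ)$, it remains to bound $p$ and $\|\zeta\|$. From now on, $t=\log(8/\delta)$. Note that $\sqrt t\ge1.44$.

**Theorem 3.5.** *Run Steps 3–6 on a $d$-dimensional space, with any proper closed strongly convex $\psi$ and any $L$ satisfying $\log(8(n+d)/\delta)\le L\le n/16$. With probability at least $1-5\delta/8$, the run does not abort and*

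$$\operatorname{dist}\big(0,\partial(\psi+\Phi)(\hat\beta)\big)\le\frac{14\sqrt{dL}}n+17\sqrt{\frac tn}. \tag{3.6}$$

*Proof.* Let $A=\mathbb E[V\otimes V]+rI$, and note that $r\le1$. The operator $A^{-1/2}(V\otimes V+rI)A^{-1/2}$ is positive semidefinite, with mean $I$ and norm at most $2/r$. By (A.1),

$$\hat\Sigma+rI\succeq A/2$$

except with probability $de^{-nr/16}=de^{-L}\le\delta/8$. Condition on a sample in Step 3 for which this holds. Then $T\succeq6A/n$. Also $T\succeq(192L/n^2)I\succ2c^2I$, so Theorem 3.4 applies.

Suppose that $N<2n$ and $\sum_{i\le2n}(V_i\otimes V_i+rI)\preceq4nA$. Then

$$c^2\sum_{i\le N+1}V_i\otimes V_i\preceq\frac8{\pi n}A\preceq\frac T2,$$

so $\mathcal A^+$ occurs. By (A.1) and (A.5),

$$p\le e^{-n/3}+de^{-nr/3}\le(d+1)e^{-16L/3}.$$

Since $(n+1)(d+1)\le(n+d)^2$, it follows that $(n+1)p\le(n+d)^2e^{-2L}\le\delta/8$.

Now condition on an admissible list $V_1,\dots,V_N$. We have $\operatorname{tr}T\le12/n+192dL/n^2$ and $\|T\|\le24/n$. By (A.2), except with probability $\delta/8$,

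$$\|B\|\le\sqrt{\frac{12}n}+\frac{14\sqrt{dL}}n+\sqrt{\frac{48t}n}.$$

By (A.5), $\sum_{i\le N}R_i^2\le16n$ except with probability $e^{-2n}\le\delta/8$. Given such weights, (A.3) shows that, except with probability $\delta/8$,

$$\Big\|c\sum_{i\le N}\xi_iR_iV_i\Big\|\le\frac{3.2\,(1+\sqrt{2t})}{\sqrt n}.$$

These two bounds sum to at most the right side of (3.6).

Let $\mathcal D$ be the closed set of points at which the bound (3.6) holds. We have shown that $\mathbb P(\mathcal A,\beta^\circ\in\mathcal D)\ge1-p-3\delta/8$. Theorem 3.4 gives

$$\mathbb P(\mathcal A,\hat\beta\in\mathcal D)\ge1-(n+1)p-3\delta/8\ge1-\delta/2.$$

Adding the failure probability of Step 3 completes the proof. ∎

### 3.4. Optimality Condition

We now return to the full space $H$ and prove the main result.

**Theorem 3.6.** *Under the assumptions of §1.3, for every $\lambda>0$, Algorithm 2.1 uses at most $4n$ observations. With probability at least $1-\delta$, its output satisfies*

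$$\rho(\hat\beta)\le15\sqrt\Delta+24\sqrt{\frac{\log(8/\delta)}n}\le\frac{22\,\big(\log(24n/\delta)\big)^{1/4}+24\sqrt{\log(8/\delta)}}{\sqrt n}.$$

*Proof.* Here $V$ denotes the unprojected vector, and $P$ is the orthogonal projection onto $H_0$. For a unit vector $x\perp H_0$, the Cauchy–Schwarz inequality bounds the average of $|\langle x,V\rangle|$ over the first sample by $\sqrt{\sigma_{k+1}}$. By (A.3) and (A.4), with probability at least $1-\delta/4$,

$$\|\bar u-\mathbb EU\|\le\frac{1+\sqrt{2t}}{\sqrt n},\qquad \omega:=\sup_{x\perp H_0,\ \|x\|\le1}\mathbb E|\langle x,V\rangle|\le\sqrt{\sigma_{k+1}}+\frac{2+\sqrt{t/2}}{\sqrt n}. \tag{3.7}$$

Condition on the first sample. Since $\sigma_{n+1}=0$, we have $k\le n$. Thus $d=\dim H_0\le k+1\le2n$, and $L\ge\log(8(n+d)/\delta)$. By Theorem 3.5, with probability at least $1-5\delta/8$, the restriction of $\psi+\Phi$ to $H_0$ has a subgradient $g_0$ at $\hat\beta$ with

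$$\|g_0\|\le\frac{14\sqrt{(k+1)L}}n+17\sqrt{\frac tn}\le\frac{14\sqrt{kL}}n+\frac{3.5}{\sqrt n}+17\sqrt{\frac tn}. \tag{3.8}$$

If $d=0$, simply take $g_0=0$.

The function $\Phi$ is convex and continuous on $H$. By the subdifferential chain rule, there is $g\in\partial\Phi(\hat\beta)$ with $Pg=g_0-\lambda\hat\beta-\bar u$. For every $x\in H$,

$$\langle g,x\rangle\le\Phi(\hat\beta+x)-\Phi(\hat\beta)\le\mathbb E|\langle x,V\rangle|.$$

Hence $\|(I-P)g\|\le\omega$. By (2.1),

$$\lambda\hat\beta+\mathbb EU+g=g_0+(\mathbb EU-\bar u)+(I-P)g$$

belongs to $\partial f(\hat\beta)$. Combining (3.7) and (3.8) gives

$$\rho(\hat\beta)\le\frac{14\sqrt{kL}}n+\sqrt{\sigma_{k+1}}+\frac{6.5+19.2\sqrt t}{\sqrt n}\le15\sqrt\Delta+24\sqrt{\frac tn}.$$

Finally, the eigenvalues sum to at most one, so $\sigma_{j+1}\le1/(j+1)$. Taking $j=\lfloor n/\sqrt L\rfloor$ in the definition of $\Delta$ gives $\Delta\le2\sqrt L/n$, which proves the second inequality. ∎

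**Corollary 3.7.** *There is an absolute constant $C$ such that, for $\varepsilon,\delta\in(0,1/8]$,*

$$C\varepsilon^{-2}\Big(\log(1/\delta)+\sqrt{\log(1/\varepsilon)}\Big)$$

*observations suffice for $\mathbb P(\rho(\hat\beta)\le\varepsilon)\ge1-\delta$.*

*Proof.* Let $n$ be the integer part of one quarter of this number. Then $L\le\log C+O(\log(1/\varepsilon)+\log(1/\delta))$. For large $C$, we have $n\ge16L$, and the bound in Theorem 3.6 is at most $\varepsilon$. ∎

**Remark 2.** If at most $n/L$ of the observed eigenvalues exceed $1/n$, then $\Delta\le2/n$ and the factor $(\log n)^{1/4}$ disappears. This condition can be checked in Step 1.

## 4. Lower Bounds and Consequences

We first show that solving the ordinary SAA problem is not enough.

**Proposition 4.1.** *Take the hinge loss and $\lambda=1/4$. For every $n$ there is a distribution with $\|\phi(Z)\|=1$ for which the solution $\beta_n$ of (1.2) satisfies $\rho(\beta_n)\ge1/3$ with probability at least $0.99$.*

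*Proof.* Let $M=50n^2$, let $e_0,\dots,e_M$ be orthonormal, and put $x_j=(e_0+e_j)/\sqrt2$. Let $W$ be a uniform sign and let $\phi(Z)=Wx_J$, where $J$ is independent and uniform on $\{1,\dots,M\}$. The sampled indices $J_1,\dots,J_n$ are distinct with probability at least $0.99$.

On this event, put $\beta_n=\frac2{n+1}\sum_ix_{J_i}$. Every sampled margin equals one. Also $\lambda\beta_n=\frac an\sum_ix_{J_i}$ with $a=\frac n{2(n+1)}\in[0,\frac12]$. Thus $\beta_n$ satisfies the optimality condition of (1.2).

Each unsampled index has margin $n/(n+1)<1$, so it contributes $-x_j/M$ to every true subgradient. The sampled indices contribute nonpositive multiples of $x_j$. Therefore every $g\in\partial f(\beta_n)$ satisfies

$$\langle g,e_0\rangle\le\frac{a-(1-n/M)}{\sqrt2}\le-\frac{0.48}{\sqrt2}<-\frac13.\qquad∎$$

Replacing $\phi$ by $2\phi$ converts this example to the normalization $\lambda=1$ of [20]. The next bound is a standard two-point argument.

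**Proposition 4.2.** *Take the hinge loss, any $\lambda>0$, and $\varepsilon,\delta\in(0,1/8]$. Any randomized algorithm that uses $m$ observations and attains $\mathbb P(\rho\le\varepsilon)\ge1-\delta$ for every distribution must have*

$$m\ge\frac{\log(1/(4\delta))}{16\varepsilon^2},$$

*even when $H=\mathbb R$ and $\phi\equiv1$.*

*Proof.* Let $\mathbb EW=\pm\mu$ with $\mu=2\varepsilon$, so that $f'(0)=\mp2\varepsilon$. By monotonicity of $\partial f$, every point with $\rho\le\varepsilon$ is positive in the first case and negative in the second. The sign of the output therefore distinguishes the two distributions, with both error probabilities at most $\delta$.

The Kullback–Leibler divergence for one observation is $\mu\log\frac{1+\mu}{1-\mu}\le16\varepsilon^2$. By the Bretagnolle–Huber inequality, the two error probabilities sum to at least $\frac12e^{-16m\varepsilon^2}$. Rearranging proves the claim. ∎

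Corollary 3.7 and Proposition 4.2 show that the sample complexity is $\Theta(\varepsilon^{-2}\log(1/\delta))$ whenever $\log(1/\delta)\ge\sqrt{\log(1/\varepsilon)}$. This includes all $\delta\le\varepsilon\le1/8$.

Because the upper bound is independent of $\lambda$, the regularization can be made negligible without using more data.

**Corollary 4.3.** *Suppose that $\ell\ge0$ and $f(0)\le1$. Run Algorithm 2.1 with $0<\lambda\le\varepsilon^2$ and the sample size of Corollary 3.7. With probability at least $1-\delta$, the following hold.*

*(a) The unregularized risk $\beta\mapsto\mathbb E\,\ell(\langle\beta,\phi(Z)\rangle,W)$ has a subgradient of norm at most $3\varepsilon$ at $\hat\beta$.*

*(b) Let $\ell(x,w)=\max\{(1-\nu)(x-w),\nu(w-x)\}$ be the quantile loss at level $\nu\in(0,1)$, and write $\gamma(z)=\langle\gamma,\phi(z)\rangle$. Then, simultaneously for all $\gamma\in H$ with $\gamma(\cdot)\ge0$,*

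$$\mathbb E\big[\gamma(Z)\mathbf 1\{W<\hat\beta(Z)\}\big]-3\varepsilon\|\gamma\|\ \le\ \nu\,\mathbb E\gamma(Z)\ \le\ \mathbb E\big[\gamma(Z)\mathbf 1\{W\le\hat\beta(Z)\}\big]+3\varepsilon\|\gamma\|.$$

*The expectations are over a new observation, with $\hat\beta$ fixed.*

*Proof.* Take $g\in\partial f(\hat\beta)$ with $\|g\|\le\varepsilon$. Strong convexity gives

$$1\ge f(0)\ge f(\hat\beta)-\langle g,\hat\beta\rangle+\frac\lambda2\|\hat\beta\|^2\ge\lambda\|\hat\beta\|^2-\varepsilon\|\hat\beta\|.$$

Thus $y=\lambda\|\hat\beta\|$ satisfies $y^2-\varepsilon y\le\varepsilon^2$, so $y\le2\varepsilon$. The vector $g-\lambda\hat\beta$ proves (a).

For (b), the directional derivatives of the risk along $\gamma$ and $-\gamma$ are

$$\mathbb E\big[\gamma(Z)(\mathbf 1\{W\le\hat\beta(Z)\}-\nu)\big]\quad\text{and}\quad\mathbb E\big[\gamma(Z)(\nu-\mathbf 1\{W<\hat\beta(Z)\})\big].$$

By (a), both are at least $-3\varepsilon\|\gamma\|$. ∎

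**Remark 3.** The link between stationarity and weighted coverage comes from [10]; see also [1]. What Corollary 4.3 adds is a dimension-free and nearly parametric rate for a single function in $H$, conditional on the training sample.

## 5. Conclusion

The optimality condition of the population kernel SVM can be met to accuracy $\varepsilon$ with essentially $\varepsilon^{-2}$ observations, for every bounded kernel and every distribution. The ordinary SAA solution has no such guarantee at any sample size. Our proof avoids uniform convergence of subgradients by identifying the distribution of the output.

Three questions remain open. For constant $\delta$, we do not know whether the factor $\sqrt{\log(1/\varepsilon)}$ is necessary. Our guarantee concerns the exact solution of (2.2), so it does not establish a rate for the conjugate subgradient iterates of [20]. Finally, Lemma 3.1 uses the fact that each data point acts along one direction. An analogue for multiclass losses or general recourse functions would need a new identity.

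## Appendix A. Probability Inequalities

**Matrix Chernoff bound** [19, Theorem 1.1]. Let $Y_1,\dots,Y_m$ be independent positive semidefinite $d\times d$ matrices with $\mathbb EY_i=I$ and $\|Y_i\|\le K$. Then

$$\mathbb P\Big(\sum_iY_i\not\succeq\tfrac m2I\Big)\le de^{-m/(8K)},\qquad \mathbb P\Big(\sum_iY_i\not\preceq2mI\Big)\le de^{-m/(3K)}. \tag{A.1}$$

Each of the next three inequalities holds with probability at least $1-e^{-t}$. The tools named with them can be found in [5].

**Gaussian vectors.** If $B\sim\mathcal N(0,S)$, Gaussian concentration for Lipschitz functions gives

$$\|B\|\le\sqrt{\operatorname{tr}S}+\sqrt{2t\|S\|}. \tag{A.2}$$

**Bounded vectors.** If the $Y_i$ are independent vectors in $H$ with $\|Y_i\|\le a_i$, then

$$\Big\|\sum_i(Y_i-\mathbb EY_i)\Big\|\le(1+\sqrt{2t})\Big(\sum_ia_i^2\Big)^{1/2}. \tag{A.3}$$

Indeed, the second moment of the left side is at most $\sum_ia_i^2$, and the bounded differences inequality applies with constants $2a_i$.

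**Absolute values of linear forms.** If $V_1,\dots,V_n$ are independent copies of $V$ and $\|V\|\le1$, then

$$\sup_{\|x\|\le1}\Big(\mathbb E|\langle x,V\rangle|-\frac1n\sum_i|\langle x,V_i\rangle|\Big)\le\frac{2+\sqrt{t/2}}{\sqrt n}. \tag{A.4}$$

Symmetrization and contraction bound the mean of the left side by $\frac2n\mathbb E\|\sum_i\xi_iV_i\|\le2/\sqrt n$. The bounded differences inequality then applies with constants $1/n$.

**Poisson and Rayleigh tails.** For $N\sim\mathrm{Poisson}(n)$ and independent Rayleigh variables $R_i$,

$$\mathbb P(N\ge2n)\le e^{-n/3},\qquad \mathbb P\Big(\sum_{i\le2n}R_i^2>16n\Big)\le e^{-2n}. \tag{A.5}$$

Both follow from Markov's inequality, using $\mathbb E\,2^N=e^n$ and $\mathbb E\,e^{R_i^2/4}=2$.
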